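# A square-root law for distributed recovery of quantized sparse signals with Byzantine sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few measurements a sensor can take if a network without a fusion center must recover a $k$-sparse signal of length $n$ while some nodes behave arbitrarily. Sensors measure before communicating, share no secret, and do not know their position. Faulty nodes have unlimited computing power. For signal entries and measurements of $O(\log n)$ bits, and polynomial network size and communication, the answer is $\sqrt k$, up to a factor $O(\log^2 n)$.

With suitably designed secret matrices and noise below half a quantization step, $2\lceil\sqrt{2k}\rceil$ linear measurements per sensor let any connected set of $\lceil\sqrt{2k}\rceil$ honest sensors recover the signal with high probability, whatever the number of faulty nodes. The main result is a converse for every finite signal class, every sensing mechanism, linear or not, and every interactive protocol. If each of $N$ sensors reads $\mu$ bits and sends $B$ bits per link, then on a wheel network one faulty node limits recovery to signals of $O(\mu^2\log N\log(BN))$ bits.

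**Keywords:** Distributed compressed sensing, Byzantine faults, communication lower bounds, entropy inequalities.

## I. Introduction

Compressed sensing [2] recovers a sparse vector from few linear measurements, and a sensor network can divide these measurements among its nodes. Ravazzi, Fosson and Magli [1] gave three reasons to decentralize the recovery as well: energy, robustness, and privacy. Their distributed iterative soft thresholding algorithm (DISTA) uses little memory and no knowledge of the topology. In their experiments, success depends essentially on the total number of measurements. This suggests that each sensor can be very weak, provided that there are enough sensors.

Their analysis assumes that all nodes follow the algorithm. Here we ask how weak a sensor can be when other nodes may lie. A sensor with $m\ll k$ measurements cannot compute the signal, yet it must decide which messages are worth relaying. We leave both the measurements and the protocol to the designer, so that the answer does not depend on a particular matrix ensemble or algorithm.

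Without faults, one measurement per sensor is enough. With faults, about $\sqrt k$ are necessary and sufficient, in the setting of finite precision, polynomial communication, and no trusted setup. Sufficiency holds for any number of faulty nodes, provided that enough honest nodes remain connected. Necessity holds already for one faulty node adjacent to all the sensors, such as a compromised fusion center.

The algorithm adapts a classical authentication device, whose keys can here be measured directly from the signal. The main contribution is the converse. It uses neither linearity nor sparsity: the amount of information that a sensor can reliably obtain from the network is at most about the square of the amount that it observes.

## II. Problem formulation

### A. Notation

We write $\mathbb F_p$ for the integers modulo a prime $p$, and call an element of $\mathbb F_p$ a word. Entropy $H$, mutual information $I$ and relative entropy $D$ are in nats. Total variation distance is denoted by $\mathrm{TV}$. The *transcript* of a link is the sequence of messages sent on it in both directions. The *wheel* consists of a cycle of $N\ge3$ nodes and a hub adjacent to all of them.

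### B. Model and assumptions

Sensors are nodes of an undirected graph. As in [1], sensor $v$ acquires
$$y_v=A_vx_0+\xi_v,\tag{1}$$
where $x_0$ has at most $k$ nonzero entries, $A_v$ is a random $m\times n$ matrix, and $\xi_v$ is noise. In the converse, $A_v$ may describe any random sensing device, and the reading $y_v$ may be any randomized function of $(A_v,x_0)$ with finitely many values.

Communication takes place in $T$ synchronous rounds, with messages of a fixed positive length. We denote by $B\ge T$ the total number of bits in each direction of a link. A sensor's messages depend on its data, its coins, and the messages received in earlier rounds.

Each node is *honest* or *faulty* (Byzantine). The faulty nodes are controlled by an adversary with unlimited computing power. It knows the graph, the signal, and every message as soon as it is sent, and it may send different messages on different links. It learns about the matrices and coins of honest sensors only through their messages.

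### C. Centralized recovery

Let $p>n$, and let $x_0\in\mathbb Z^n$ satisfy $\|x_0\|_\infty<p/2$. The syndromes
$$s_i=\sum_{l=1}^n l^{\,i}x_{0,l}\bmod p\tag{2}$$
with $0\le i<2k$ determine $x_0$. Reed–Solomon decoding finds it with $O(nk)$ field operations and $O(k)$ words of memory [3]. See [4] for the use of this method in compressed sensing.

## III. Proposed distributed recovery algorithm

### A. Algorithm description

Choose positive integers $a,q$ with $aq\ge2k$, and define over $\mathbb F_p$
$$F(\alpha,\beta)=\sum_{i=0}^{a-1}\sum_{j=0}^{q-1}s_{i+aj}\,\alpha^i\beta^j .$$
Sensor $v$ draws independent uniform $\alpha_v,\beta_v\in\mathbb F_p$. It measures the $a$ coefficients of $f_v=F(\cdot,\beta_v)$ and the $q$ coefficients of $g_v=F(\alpha_v,\cdot)$.

These are $m=a+q$ measurements of the form (1). In column $l$, the two groups of rows of $A_v$ have entries
$$\sum_{j<q}\beta_v^j\,l^{\,i+aj}\bmod p\quad(0\le i<a),\qquad \sum_{i<a}\alpha_v^i\,l^{\,i+aj}\bmod p\quad(0\le j<q).$$
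If $\|\xi_v\|_\infty<1/2$, rounding $y_v$ and reducing it modulo $p$ gives $f_v$ and $g_v$.

A *share* is a pair $(\beta,f)$ with $\deg f<a$. It is *true* if $f=F(\cdot,\beta)$. The sensor keeps $(\alpha_v,g_v)$ as a secret key, since every true share satisfies $f(\alpha_v)=g_v(\beta)$.

**Algorithm 1** (at sensor $v$)

Start with a list containing only $(\beta_v,f_v)$. For $t=1,\dots,2q$:

- Send to all neighbors the first share in the list that has not yet been sent, if there is one.
- Examine the received shares $(\beta,f)$ in turn. Append a share if $f(\alpha_v)=g_v(\beta)$, the value $\beta$ is new, and the list has fewer than $q$ entries.

If the final list has $q$ entries, interpolate $F$ and decode (2).

A sensor stores $O(aq)$ words and sends $O(aq)$ words per link. Its matrix is specified by two words. In a network known to have no faults, the key can be dropped, and $a=1$ gives one measurement per sensor.

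### B. Discussion and comparison with related work

Three lines of work are relevant.

*1) Distributed estimation.* DISTA handles real signals and arbitrary given matrices, which Algorithm 1 does not. Its averaging step, however, lets one faulty neighbor move an estimate arbitrarily far. Robust aggregation methods restrict the number of faulty nodes [5], [6]. Other methods either converge or report an attack [7], [8]. The method of [9] tests neighbors' estimates on local samples, and is evaluated experimentally against many faulty nodes. These works do not determine how much a sensor must observe for recovery to be possible.

*2) Authentication.* The test in Algorithm 1 is the bivariate polynomial check of [10]. It is closely related to multi-receiver authentication [11] and to null keys in network coding [12]. In those schemes a dealer or a source supplies the keys. Here no such party is needed, because the keys are linear in $x_0$. The forwarding schedule is standard pipelining [13].

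*3) Lower bounds.* Letting a faulty node simulate a fictitious network is a classical idea [14], [15]. A square-root tradeoff is known for the different problem of online memory checking [16]. Lemma 5 below is a conditional version of the decay of mutual information for factors of i.i.d. on trees [17], proved by the random-order method of [18]. Lemma 4 rests on the variational description of strong data processing inequalities in [19]. We know of no published converse for in-network recovery that covers all sensing designs and all interactive protocols.

## IV. Main results

### A. Theoretical results

A *scheme* consists of a sensing design and a protocol. We consider all schemes with the following two properties, which Algorithm 1 has.

**Assumption 1.** The $A_v$ are independent of the signal and of each other. Given the signal, the pairs $(A_v,y_v)$ are independent. All readings are taken before communication starts.

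**Assumption 2.** A sensor knows its identifier, the global parameters, and a numbering of its own links. It does not know which node is behind a link. Sensors have independent coins and no shared secret.

The sensing law and the program may depend on the identifier. Local memory and computation are unrestricted.

**Theorem 1 (Recovery).** *Let $aq\ge2k$ and let $p>n$ be prime. Let $x_0\in\mathbb Z^n$ be $k$-sparse with $\|x_0\|_\infty<p/2$. Suppose that honest sensors have degree at most $d\ge1$ and noise $\|\xi_v\|_\infty<1/2$. Fix any set of faulty nodes, any strategy for them, and any connected set of $q$ honest sensors. With probability at least $1-3adq^2/p$, all these sensors output $x_0$ under Algorithm 1.*

Taking $a=q=\lceil\sqrt{2k}\rceil$ gives $m=2\lceil\sqrt{2k}\rceil$. If $\sqrt k\ll m\ll k$, one can choose $q$ so that $mq=(2+o(1))k$. The honest set then needs asymptotically no more measurements than the centralized method of Section II-C.

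**Theorem 2 (Converse).** *There is an absolute constant $C$ with the following property. Let $\mathcal X$ be a finite set of signals. Consider a scheme for $N\ge3$ sensors that satisfies Assumptions 1 and 2, in which each reading $y_v$ takes at most $e^\mu$ values, $\mu\ge1$. Place the sensors on the cycle of a wheel whose hub is faulty.*

*Suppose that each sensor outputs $x_0$ with probability at least $1/10$, for every $x_0\in\mathcal X$, every order of the sensors, every numbering of the links, and every strategy of the hub. Then*
$$\ln|\mathcal X|\le C\mu^2\,\ln N\,\ln(BN).$$

Both proofs are in the Appendix. The hub that we construct neither knows $x_0$ nor listens to the links between honest sensors.

**Corollary 3 (Square-root law).** *In the setting of Theorem 2, let each sensor take $m$ measurements of $b$ bits each. Suppose only that each sensor, with probability at least $1/10$, estimates every $k$-sparse vector with entries in $\{0,\pm1\}$ to relative $\ell_2$ error at most $1/2$. Then*
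$$k\le 8C\,m^2b^2\,\ln N\,\ln(BN).$$

*Proof.* By Hoeffding's inequality and greedy selection, there are at least $e^{k/8}$ sign vectors on a fixed support of size $k$ with pairwise Hamming distance greater than $k/4$. Their norms equal $\sqrt k$ and their Euclidean distances exceed $\sqrt k$. Round each estimate to the nearest such vector and apply Theorem 2. ∎

For $b=O(\log n)$ and $B,N\le n^{O(1)}$, this gives $m=\Omega(\sqrt k/\log^2n)$. Theorem 1, with $p$ a large enough polynomial in $n$, achieves $m=O(\sqrt k)$ and $B=O(k\log n)$ once $N\ge\lceil\sqrt{2k}\rceil$. If instead $m\le k^{1/2-\epsilon}$, with the same bounds on $b$ and $N$, then $\ln(BN)=\Omega(k^{2\epsilon}/\log^3n)$.

### B. Numerical examples

The following values are computed from Theorem 1.

| $k$ | Measurements per sensor $m$ | Honest sensors $q$ | $mq/k$ | Rounds |
|---|---|---|---|---|
| 200 | 40 | 20 | 4.00 | 40 |
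| 10,000 | 283 | 141 | 3.99 | 282 |
| 10,000 | 1020 | 20 | 2.04 | 40 |

In the first row, with $p=2^{31}-1$ and $d=4$, the failure probability is below $5\cdot10^{-5}$. The list and the key occupy 441 words for every $n<p$.

## V. Concluding remarks

Under Assumptions 1 and 2, with logarithmic precision and polynomial network size and communication, tolerance of arbitrary faults costs $\sqrt k$ measurements per sensor, up to a factor $O(\log^2n)$. Nonlinear sensing cannot lower this exponent, and linear sensing attains it for any number of faulty nodes.

The logarithmic gap remains open. So does stable recovery of real-valued signals at the same value of $m$, since Algorithm 1 relies on exact tests. The converse makes no claim about computationally bounded adversaries, pre-shared keys, or measurements chosen in response to messages.

## Appendix A. Proof of Theorem 1

Let $\mathcal H$ be the connected honest set and fix $v\in\mathcal H$. Consider the execution in which the test at $v$ is replaced by an ideal test that passes exactly the true shares. This execution is independent of $\alpha_v$, and $v$ receives at most $2qd$ shares in it.

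For a false share, $f-F(\cdot,\beta)$ is a nonzero polynomial with fewer than $a$ roots. The real and ideal executions agree unless $\alpha_v$ is one of these roots, which has probability at most $2qda/p$. Two values $\beta_v$ in $\mathcal H$ coincide with probability at most $q^2/(2p)$. Thus, with the stated probability, all lists in $\mathcal H$ contain only true shares and the $q$ initial shares are distinct.

On this event, let $u,w\in\mathcal H$ be at distance $\delta$ within $\mathcal H$, and let $0\le j\le q$. We claim that by the end of round $\delta+j$, sensor $w$ has sent either the share of $u$ or at least $j$ shares.

The claim is clear if $\delta=0$ or $j=0$. Otherwise, apply induction to a neighbor of $w$ that is closer to $u$. After round $\delta+j-1$, the list of $w$ contains the share of $u$ or at least $j$ shares. By induction on $j$, sensor $w$ has by then sent the share of $u$ or at least $j-1$ shares. If the claim does not already hold, $w$ has an unsent share and sends it in the next round.

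Take $j=q$ and use $\delta<q$. Every list in $\mathcal H$ ends with $q$ true shares having distinct values of $\beta$. These determine $F$, and hence $x_0$. ∎

## Appendix B. Proof of Theorem 2

We first choose a prior under which a few sensors reveal little about the reading of one more sensor. We then show that a stretch of sensors with independent data stops the flow of information. Finally, we find enough nearly independent stretches on the true cycle.

Two standard facts are used throughout.

**(F1)** If $Q(E)\le1/\theta<1$, then $P(E)\le(D(P\|Q)+\ln2)/\ln\theta$.

**(F2)** Cut a network into parts with independent randomness, and condition on the transcripts of the cut links up to some round. The parts remain independent, and the law of each depends only on the transcripts of its own cut links. This holds because the conditioning event is an intersection of events, one for each part.

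For a sufficiently large absolute constant $C_1$, set
$$\ell=\lceil\log_2(100N)\rceil,\quad r=2\lceil C_1\ln(BN)\rceil,\quad L=C_1r\ell\mu,\quad\theta=2^{r/8}.$$
It suffices to show that $h:=\ln|\mathcal X|=O(L\mu)$.

Let $\pi_0$ be uniform on $\mathcal X$. For any prior $\pi$ and any estimate $\hat x$, comparison with an independent uniform signal in (F1) gives
$$h\Pr(\hat x=x_0)\le D(\pi\|\pi_0)+I(x_0;\hat x)+\ln2.\tag{3}$$
If $N<L$, take $\pi=\pi_0$ and let the hub send zeros. Then $I(x_0;\hat x)\le N\mu$, and (3) proves the theorem. From now on, $N\ge L$.

### 1) A hard prior

The *datum* of the sensor with identifier $u$ is $z=(u,A_u,y_u)$. Let $P_x$ be its law when $u$ is uniform and the signal is $x$. For a prior $\pi'$, put $Q_{\pi'}=\sum_x\pi'(x)P_x$.

**Lemma 4.** *There is a prior $\pi$ with $D(\pi\|\pi_0)\le L\mu$ such that $Q:=Q_\pi$ satisfies*
$$D(Q_{\pi'}\|Q)\le \frac1L D(\pi'\|\pi)\quad\text{for every prior }\pi'.$$

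*Proof.* Let $\pi$ minimize the continuous function $G(\pi')=D(\pi'\|\pi_0)+L\,I_{\pi'}(x_0;z)$. Then $D(\pi\|\pi_0)\le G(\pi_0)\le L\mu$.

Put $\varphi(x)=D(P_x\|Q)$ and $\tilde\pi=\pi_0e^{-L\varphi}/\mathcal Z$, where $\mathcal Z$ normalizes. Since $\sum_x\pi'(x)\varphi(x)=I_{\pi'}(x_0;z)+D(Q_{\pi'}\|Q)$, we have
$$G(\pi')+L\,D(Q_{\pi'}\|Q)=D(\pi'\|\tilde\pi)-\ln\mathcal Z.\tag{4}$$
In particular, $G(\tilde\pi)\le-\ln\mathcal Z$ and $G(\pi)=D(\pi\|\tilde\pi)-\ln\mathcal Z$. Minimality forces $\pi=\tilde\pi$ and $\min G=-\ln\mathcal Z$. Now (4) gives the inequality. ∎

### 2) The attack

Draw $x_0$ from $\pi$. Place the sensors in uniformly random order, and number the links of each sensor uniformly and independently.

A *blind sensor* runs the protocol on an independent datum drawn from $Q$. A *decoy* is a random tree of simulated sensors with one free link, defined recursively.

- With probability $1-\frac1{8r}$, it is a blind sensor whose other two links lead to independent decoys.
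- With probability $\frac1{8r}$, it is a *chain*. Draw a length uniformly from $\{1,\dots,4r\ell\}$ and a fresh signal from $\pi$. Form a path of that many sensors, with distinct random identifiers and fresh data from that signal. The free link is at the first sensor, and all other links leaving the path lead to independent decoys.

All simulated sensors have degree three, fresh coins, and random link numberings. The hub simulates an independent decoy on each of its links. Only the first $T$ levels matter. Given the honest data, the execution is independent of $x_0$.

Divide the cycle into $\lfloor N/(2r)\rfloor\ge3\ell$ consecutive *cells*, each with between $2r$ and $4r$ sensors. In cell $j$, mark a link with at least $r$ sensors of the cell on each side, and call its transcript $\Pi_j$.

For a set $S$ of cells, let $z_S$ be their data. Let $\Lambda(S)$ be the density of the law of $z_S$ with respect to independent draws from $Q$, evaluated at $z_S$. It exists because $P_x\ll Q$ whenever $\pi(x)>0$.

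For an arc $J$ of cells, let $\mathcal N_J$ be the network consisting of the path $J$ with independent decoys on all links leaving it. Let $\nu_j$ be the law of $\Pi_j$ in $\mathcal N_{\{j\}}$, given $z_j$.

### 3) A blind cell stops information

**Lemma 5.** *In $\mathcal N_{\{j\}}$, let all sensors of the cell be blind. Let $Y$ be the transcript of a link joining an end sensor of the cell to a decoy. Then*
$$I(\Pi_j;Y\mid z_j)\le8B\,2^{-r/2}.$$

*Proof.* Embed the cell as a path $U$ in the infinite 3-regular tree. Give each vertex $w$ an independent label $\omega_w$ consisting of a blind datum, coins, a link numbering, a complete chain with its decoys, and a flag raised with probability $1/(8r)$.

For any link $e$, build a network by moving outward from $e$. An unflagged vertex acts as a blind sensor. A flagged vertex, with everything beyond it, is replaced by its chain. Let $X_e$ be the transcript of $e$ in this network. It depends on finitely many labels, has entropy at most $2B$, and is invariant under automorphisms that fix both ends of $e$.

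Let $X$ and $X'$ be these variables for the two links in the statement. Let $Z_U$ denote the flags and blind data on $U$. We first show that
$$I(X;X'\mid Z_U)\le4B\,2^{-r/2}.\tag{5}$$

Give the vertices independent uniform priorities in $[0,1]$. Let $\mathcal F_w$ consist of all priorities and the labels of the vertices that precede $w$. For $W$ equal to $X$, $X'$ or $(X,X')$, the chain rule gives
$$H(W\mid Z_U)=\sum_w\iota_W(w),\qquad \iota_W(w)=I(W;\omega_w\mid\mathcal F_w,Z_U).$$
Moreover, $\iota_{(X,X')}\ge\max(\iota_X,\iota_{X'})$.

Cut the path between the two links so that at least $r/2$ of its vertices lie on each side. This splits the tree into a part $\mathbb L$ containing the link of $X$ and a part $\mathbb R$ containing the link of $X'$. It follows that
$$I(X;X'\mid Z_U)\le\sum_{w\in\mathbb R}\iota_X(w)+\sum_{w\in\mathbb L}\iota_{X'}(w).\tag{6}$$

There are $2^{r/2}$ automorphisms $\gamma$ that fix both ends of the link of $X$ and have pairwise disjoint images $\gamma\mathbb R$. The first sum in (6) is unchanged when $(\mathbb R,U)$ is replaced by $(\gamma\mathbb R,\gamma U)$.

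Let $U^*=\bigcup_\gamma\gamma U$. A vertex $w\in\gamma\mathbb R$ does not belong to $U^*\setminus\gamma U$. Replacing $Z_{\gamma U}$ by $Z_{U^*}$ therefore adds conditioning that is independent of $\omega_w$ given the existing conditioning. This cannot decrease the term at $w$. Summing over $\gamma$ gives
$$2^{r/2}\sum_{w\in\mathbb R}\iota_X(w)\le H(X\mid Z_{U^*})\le2B.$$
The second sum in (6) is bounded in the same way, which proves (5).

With probability at least $1/2$, no vertex of $U$ is flagged. Conditionally on this event, both links generate the same network, which has the law of $\mathcal N_{\{j\}}$, and $(X,X')=(\Pi_j,Y)$. The lemma follows from (5). ∎

Consider an arc $J$ of between $2$ and $\ell+1$ cells, with end cells $i$ and $j$. Call it *good* if
$$\Lambda(J)\le\theta\,\Lambda(J\setminus\{c\})\quad\text{for }c=i\text{ and }c=j.\tag{7}$$
Let $\Delta_J$ be the total variation distance between $\nu_i\otimes\nu_j$ and the law of $(\Pi_i,\Pi_j)$ in $\mathcal N_J$, given $z_J$.

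**Lemma 6.** *Under the true law of the data,*
$$\mathbb E\big[\Delta_J\mathbf 1\{J\text{ is good}\}\big]\le128\,r^2\ell\sqrt B\,2^{-r/8}.$$

*Proof.* Apply Lemma 5 to the end of cell $j$ that faces $i$. Let $\Omega$ be the entire decoy behind the link of $Y$, including its data and coins. By (F2),
$$I(\Pi_j;Y,\Omega\mid z_j)=I(\Pi_j;Y\mid z_j).$$
By Pinsker's inequality, resampling $\Pi_j$ from $\nu_j$ changes the law of $(z_j,\Pi_j,Y,\Omega)$ by at most $2\sqrt B\,2^{-r/4}$.

Condition on $\Omega$ being a chain with as many sensors as $J\setminus\{j\}$. This event has probability $1/(32r^2\ell)$ under both laws. The conditioned network is $\mathcal N_J$, with cell $j$ blind and the other cells having their true joint law. The data of those cells and $\Pi_i$ are functions of $(\Omega,Y)$.

Let $\Delta_J^j$ be the distance, given $z_J$, by which resampling $\Pi_j$ from $\nu_j$ changes the law of $(\Pi_i,\Pi_j)$ in $\mathcal N_J$. Under the data law just described, its mean is at most $64r^2\ell\sqrt B\,2^{-r/4}$. The true data law has density $\Lambda(J)/\Lambda(J\setminus\{j\})$ with respect to that law, and this density is at most $\theta$ when $J$ is good.

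The same argument applies to $i$. The triangle inequality gives $\Delta_J\le\Delta_J^i+\Delta_J^j$, and the lemma follows. ∎

### 4) Covering the cycle by good arcs

A sensing design may create rare but strong dependences between sensors, so the arcs must be chosen from the data.

**Lemma 7.** *With probability at least $0.97$, one can select at least three cells so that the arc from each selected cell to the next has at most $\ell+1$ cells and is good.*

*Proof.* Start with all cells selected. Whenever the arc $J$ between consecutive selected cells violates (7) at an end $c$, delete $c$ and record its *witness* $J_c=J$. Break ties by a fixed rule. Abort as soon as at least $\ell$ consecutive cells have been deleted. It suffices to bound the probability of aborting.

*Regular data.* Call $z_S$ regular if its readings have probability at least $e^{-20r\ell\mu}$, given its identifiers and sensing devices. Regularity passes to subsets. An arc of $2\ell+1$ cells has at most $12r\ell$ sensors, so it is irregular with probability at most $e^{-8r\ell\mu}$. With probability at least $0.99$, all such arcs are regular.

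*One more cell.* Let $S\cup\{c\}$ lie in such an arc, with $c\notin S$, and fix a regular $z_S$. The posterior of $x_0$ is at most $e^{20r\ell\mu}\pi$ pointwise. Reveal the sensors of $c$ one at a time. Each carries at most $\mu$ nats about $x_0$, so every intermediate posterior $\pi'$ satisfies
$$\mathbb E[D(\pi'\|\pi)\mid z_S]\le20r\ell\mu+4r\mu\le24r\ell\mu.$$

The next datum has law $Q_{\pi'}$ conditioned on an unused identifier. The fraction of used identifiers is $\phi\le12r\ell/N\le12/C_1$. Identifiers are uniform under both $Q_{\pi'}$ and $Q$. By Lemma 4, the divergence of the next datum from $Q$ is therefore at most
$$\ln\frac1{1-\phi}+\frac{D(Q_{\pi'}\|Q)}{1-\phi}\le2\phi+\frac2LD(\pi'\|\pi).$$
Summing over at most $4r$ sensors, the law of $z_c$ given $z_S$ has divergence at most $288r/C_1$ from the blind law.

Suppose that $c\in J\subseteq S\cup\{c\}$. When $z_c$ is blind, the mean of $\Lambda(J)$ is $\Lambda(J\setminus\{c\})$. Markov's inequality and (F1) give, under the true law,
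$$\Pr\big(\Lambda(J)>\theta\Lambda(J\setminus\{c\})\mid z_S\big)\le\frac{288r/C_1+\ln2}{(r/8)\ln2}\le2^{-10}.\tag{8}$$

*Counting.* At an abort there is a maximal run of $s$ deleted cells, with $\ell\le s\le2\ell-1$. All their witnesses lie in the arc $R$ formed by the run and its two neighboring cells.

The interior cells of $J_c$ were deleted before $c$. Hence $J_c$ contains at most one cell deleted after $c$, namely its other end. Choosing greedily in order of deletion gives cells $c_1,\dots,c_M$, with $M\ge s/2$, such that $c_{t'}\notin J_{c_t}$ whenever $t'>t$.

Form a binary tree on the run by taking the last deleted cell as the root and recursing on both sides. This tree, with one left or right bit per cell, determines all witnesses. There are at most $4^s$ trees, so there are at most $16^s$ choices of the witnesses and the chosen subset. For each possible choice, fix one ordering of the subset with the property above.

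Reveal $R\setminus\{c_1,\dots,c_M\}$ and then $c_1,\dots,c_M$ in turn. The violation of (7) by $J_{c_t}$ is decided when $c_t$ is revealed. By (8), the probability that $R$ is regular and all $M$ violations occur is at most $2^{-10M}\le2^{-5s}$. The probability of aborting is thus at most
$$0.01+N\sum_{s\ge\ell}16^s\,2^{-5s}\le0.03.\qquad∎$$

### 5) Conclusion of the proof

Fix data for which the selection succeeds, and cut the cycle at the marked links of the selected cells. Each selected arc $J$, with ends $i$ and $j$, contains one of the resulting regions. The region includes the decoys attached to it.

By (F2), given the earlier rounds on the cut links, the regions send their messages in round $t$ independently. The region in $J$ uses a kernel $K_{J,t}$ that depends only on its data and its two past transcripts. The same kernel governs that region in $\mathcal N_J$. On pasts that the region cannot produce, define it arbitrarily.

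Also by (F2), the two opposite messages of a round are independent under $\nu_j$, given the past. The law $\bigotimes_j\nu_j$, over the selected cells, is therefore generated region by region by kernels $K'_{J,t}$. These are the conditional laws of the same pairs of messages under $\nu_i\otimes\nu_j$.

Two laws at distance $\Delta$ have conditional laws at average distance at most $2\Delta$. Hence
$$\mathbb E_{\nu_i\otimes\nu_j}\mathrm{TV}(K_{J,t},K'_{J,t})\le2\Delta_J.$$
Coupling the two processes round by round shows that the true law of the cut transcripts is within $2T\sum_J\Delta_J$ of $\bigotimes_j\nu_j$.

There are at most $N\ell$ possible arcs, and all selected arcs are good. By Lemma 6, the expected distance on the event of successful selection is at most
$$256\,r^2\ell^2NB^{3/2}\,2^{-r/8}\le0.01.$$

Fix a position on the cycle. By (F2), the conditional law of the output at that position depends only on the data and the two transcripts of its region. Define $\hat x$ by drawing these transcripts from $\nu_i\otimes\nu_j$ and then applying that conditional law. Use a default value if the selection aborts. The hypothesis of the theorem gives
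$$\Pr(\hat x=x_0)\ge0.1-0.03-0.01=0.06.$$

On the other hand, $\hat x$ is generated from the data of the $2\ell+1$ cells around the position, together with the relative positions of $i$ and $j$ or an abort symbol. Therefore
$$I(x_0;\hat x)\le12r\ell\mu+2\ln(\ell+2)\le13r\ell\mu.$$
By (3) and Lemma 4,
$$0.06\,h\le L\mu+13r\ell\mu+\ln2=O\big(\mu^2\ln N\ln(BN)\big).\qquad∎$$
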